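# Token-Level Collaboration Is Either Trivial or Turing Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models can be combined token by token, by routing among them or by adding their logits. We ask what this adds to the models themselves. We take the experts to be hidden Markov models, which remain finite-state however long they generate on their own. We then classify all computable, locally Lipschitz rules for combining next-token distributions. Either the rule is constant, or it always copies one fixed expert, or there are fixed finite-state experts that it turns into a universal computer. The last case includes coin-flip routing, logit addition, a constant logit bias, and every temperature other than one. The simulation runs forever with small total error, even when every token is nearly uniform noise. We also show that a finite-state router with complementary logits makes a frozen, generic topic model universal. Finally, every nontrivial rule lets experts with $\tilde O(s^2)$ states store and retrieve $s$ bits, while a bounded number of sequence-level turns requires $2^{\Omega(s)}$ states.

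## 1 Introduction

Small language models are cheap to run, and much recent work tries to make a team of them do the job of a large one. One approach merges their parameters (Ilharco et al., 2023). A second lets each model write a complete response, followed by selection or debate (Du et al., 2023). A third combines the models at every token (Shen et al., 2024; Chakraborty et al., 2025). FusionRoute (Xiong et al., 2026) is of this kind: a lightweight router selects an expert and adds a complementary logit to its output.

Xiong et al. show that pure routing can miss the optimal policy. They show that complementary logits succeed under the assumption that the corrected policy is close to optimal. This leaves open the premise of the approach, that token-level collaboration gives a team abilities its members lack.

Testing that premise requires experts with known limits. Idealized transformers with chain of thought are already Turing complete (Merrill & Sabharwal, 2024; Nowak et al., 2024). We therefore use hidden Markov models (HMMs), a standard model of in-context inference (Xie et al., 2022), and ask:

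> *Which token-level rules let a team of finite-state models do something that no single finite-state model can do, at any size?*

The answer is every rule that does any combining at all, and the gain is universal computation. Our contributions are as follows.

- **A complete classification.** A rule is universal if and only if it is neither constant nor a copy of one expert (Theorem 4.1). Pure routing and logit addition therefore have the same computational power when the experts can be chosen.
- **Frozen experts.** The program can be placed entirely in a finite-state FusionRoute router. The memory is then supplied by any topic model that has enough topics and satisfies an open geometric condition (Theorem 4.2).
- **An exponential gap between granularities.** Token-level collaboration of polynomial-size experts evaluates polynomial-size circuits in polynomially many tokens. Sequence-level collaboration extracts only logarithmically many bits per turn (Theorems 4.3 and 4.4).

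**Related Works.** Appendix A discusses earlier work and credits the ideas we use.

## 2 Preliminaries

Let $\mathcal Y$ be a finite vocabulary with $|\mathcal Y|\ge2$. Let $\Delta$ be the set of distributions on $\mathcal Y$, and $\Delta^\circ$ those with full support.

**Experts.** An *expert* is an HMM with finitely many states and computable parameters. At each step it draws a token and a next state from a joint law determined by its current state. Every state emits every token with positive probability. We write $\pi(\cdot\mid x,y_{<t})$ for the exact next-token distribution given the prompt $x$ and the response so far. An *automaton* is an expert whose state is determined by the text.

**Rules.** A *rule* is a computable, locally Lipschitz map $F:(\Delta^\circ)^n\to\Delta$, where $n\ge1$. It decodes by sampling
$$y_t\sim F\big(\pi_1(\cdot\mid x,y_{<t}),\dots,\pi_n(\cdot\mid x,y_{<t})\big).$$
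Examples are coin-flip routing $F=(p_1+p_2)/2$, logit addition $F\propto p_1p_2$, and temperature $F\propto p_1^{1/\tau}$. A rule is *trivial* if it is constant, or if $F(p_1,\dots,p_n)\equiv p_i$ for some $i$.

**Computation.** Individual tokens are noisy, so we read the answer from a frequency. A system *recognizes* $\mathcal L\subseteq\mathbb N$ if there are a token $y^*$, an arithmetic progression of *marked* response positions, numbers $\varphi^-<\varphi^+$, and prompts $x_N$ computable in time $\mathrm{poly}(N)$, with the following property. On prompt $x_N$, with probability at least $0.99$, the frequency of $y^*$ at marked positions converges to $\varphi^+$ if $N\in\mathcal L$ and to $\varphi^-$ otherwise. A system is *universal* if it recognizes every recursively enumerable set. A rule is universal if some choice of experts makes it so.

A *counter machine* has a finite control and finitely many counters in $\mathbb N$. Each transition is determined by the state and by which counters are zero, and changes each counter by at most one. Every recursively enumerable set is the set of inputs on which some counter machine halts (Minsky, 1967). The only other result we use is the Azuma–Hoeffding inequality.

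## 3 Computing with Posteriors

### 3.1 Overall Design

An HMM predicts by maintaining a posterior over its states. When it generates alone, one could sample a state from the posterior once and discard the rest. Under a nontrivial rule, the tokens do not follow the expert's own prediction. They then act as evidence that pushes the posterior in a controlled direction.

We give one expert $m$ hidden bits and use their posterior log-odds $u\in\mathbb R^m$ as registers. A nonconstant rule responds to some expert, so tokens can *read* the signs of that expert's registers. The rule does not copy that expert, so tokens can also *write* to them. Together these operations give $u$ the drift $v(\operatorname{sign}u)$, for any table $v$ we choose.

### 3.2 Handling Noise

Three sources of error remain. Reads and writes fail at a constant rate, so we calibrate them to be exactly unbiased in the limit of large registers. Near zero the rule may distort the drift, so we make every register cross zero quickly. Finally, unbiased noise still accumulates. We therefore store integers as multiples of a unit, which the machine enlarges as it runs.

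## 4 Theoretical Analysis

### 4.1 A Dichotomy for Collaboration Rules

**Theorem 4.1.** *A rule is universal if and only if it is nontrivial. Under a trivial rule, only decidable sets are recognized.*

Appendix B.3 gives a quantitative statement and the proof. The slowdown relative to a counter machine is polynomial.

The construction is local. If $F$ is nontrivial on $\mathcal U^n$ for an open convex $\mathcal U\subseteq\Delta^\circ$, all expert predictions can be kept in $\mathcal U$. Thus a fair coin, routing between two experts whose next-token probabilities always lie in $[0.49,0.51]$, can run any program. The proof also covers greedy decoding of summed logits (Appendix B.2).

### 4.2 Benefits of Complementary Logits

Theorem 4.1 designs the experts, whereas FusionRoute keeps them frozen. Consider a *topic model* $\pi$, which draws a hidden topic $k\in[K]$ from a positive prior and then emits i.i.d. tokens from $p_k\in\Delta^\circ$. The *evidence* of a token is $\ell(y)=(\log p_k(y))_{k\le K}$, viewed in $\mathbb R^K$ modulo constant vectors.

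A *finite-state router* updates its state from the generated tokens. In each state it selects an expert, possibly at random, and adds a finite logit vector.

**Theorem 4.2.** *There is an absolute constant $K_0$ with the following property. Let $\pi$ be any topic model with $K\ge K_0$ linearly independent topics. Let $q_1,\dots,q_n$ be experts that emit i.i.d. tokens, with $n\ge1$. Assume all parameters are rational.*

1. *If $0$ is interior to $\operatorname{conv}\{\ell(y):y\in\mathcal Y\}$, some finite-state router makes these experts universal.*
2. *If $0$ is interior to $\operatorname{conv}\{\mathbb E_{y\sim q_j}\ell(y):j\le n\}$, the router needs no complementary logits.*

The second condition asks the experts to cover every direction of evidence. With complementary logits, only the vocabulary has to cover them.

The first condition is open, and it holds with probability tending to one for uniformly random topics as $|\mathcal Y|\to\infty$. To see this, write each topic as a normalized vector of independent exponential variables. Up to a common $o(1)$ shift, the vectors $\ell(y)$ are then i.i.d. with full support.

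### 4.3 Efficient Computation

A *memory program* has $Q$ states and $s\ge2$ one-bit cells. Each state names a cell. In one step the program reads that cell, rewrites it, and changes state.

**Theorem 4.3.** *Fix a nontrivial rule. Given a memory program, $T\ge1$ and $\delta\in(0,1/2)$, let $L=\log(sT/\delta)$. There are experts with $O(s^2+sQL^2)$ states that simulate the program in the following sense. The prompt lists the $s$ initial bits. With probability at least $1-\delta$, a finite automaton that reads only the first $O(T^2L)$ response tokens recovers the first $T$ steps of the run.*

In particular, a Boolean circuit of size $g$ can be evaluated with $\tilde O(g^2)$ states and tokens. An $s$-bit prompt can be made recoverable from the response with $\tilde O(s^2)$ of each.

### 4.4 Limitations of Sequence-Level Collaboration

In an *$R$-turn scheme*, a coordinator sees all generated text but not the prompt. In each turn it picks an expert and a string to append to the prompt. That expert then samples on its own until the coordinator stops it. At the end, a judge who sees the prompt may select one of the $R$ responses. This includes debate and best-of-$R$ selection.

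**Theorem 4.4.** *Let each expert have at most $S$ states, and let the prompt be uniform on $2^s$ strings.*

1. *The responses and selection of an $R$-turn scheme identify the prompt with probability at most $RS^R2^{-s}$.*
2. *Fix a rule and $\lambda>0$. Suppose prompts have length at most $T$, where $T\ge2$. Suppose nonzero transition probabilities are at least $\lambda$ and nonzero initial probabilities are at least $\lambda^T$. If $T$ decoded tokens identify the prompt with probability at least $1/2$, then $s=O(nS\log T)$.*

Moving from boundedly many turns to token-level collaboration thus raises the usable memory from $O(\log S)$ bits to $S^{\Theta(1)}$ bits, for responses of polynomial length. Part 2 also explains why we measure slowdown against counter machines: fixed experts can retrieve only $O(\log T)$ bits in $T$ tokens.

## 5 Conclusion

Every nontrivial token-level rule can turn finite-state predictors into a universal computer. The extra power comes from posterior information that an expert maintains but does not use when sampling alone. These are results about expressivity with exact predictors. They do not show that training finds such systems. We have not optimized the exponents or shown that the conditions of Theorem 4.2 are necessary.

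## Impact Statement

The long-run behavior of a collaboration can be undecidable even when that of each member is easy to compute. Audits should therefore examine the decoding rule together with the models.

## A Related Works

### A.1 Multi-LLM Collaboration and Decoding

The impossibility theorem of Xiong et al. (2026) concerns identifying a good route from value observations, so it is compatible with Theorem 4.1. Chan et al. (2026) study families of aggregation functions and sampling from the resulting ensembles. Kühn & Rosenow (2026) apply temperature to exact conditionals of a hierarchical source and study its correlations.

The universality results of Merrill & Sabharwal (2024), Nowak et al. (2024), Schuurmans et al. (2024) and Lewandowski et al. (2026) use neural models or a decoder that rereads its output. Our experts describe finite-state sources, and our rules have no memory. We know of no earlier classification of decoding rules by computational power.

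### A.2 Computation in Probabilistic and Dynamical Systems

That probabilities in a finite automaton can represent counters underlies the undecidability results of Condon & Lipton (1989) and Madani et al. (2003). There an outside party supplies the computation and the automaton checks it. Our system must generate the computation itself.

The closest dynamical result is due to Andrade et al. (2022), who prove that replicator dynamics, a continuous-time relative of Bayesian updating, is Turing complete. Their system is noiseless, with a designed payoff matrix. Ours is driven by sampled tokens through an arbitrary given rule.

We borrow piecewise-constant velocities from Asarin et al. (1995) and the use of a clock from Branicky (1995). Noise reduces bounded analog systems to finite memory under mild assumptions (Maass & Orponen, 1998), which is why our registers grow. The dichotomy resembles results showing that changes to the linear rules of quantum mechanics give large computational power (Abrams & Lloyd, 1998; Aaronson, 2005).

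## B Theoretical Analysis

Norms are sup norms unless stated otherwise, and $\operatorname{sign}0=+1$.

### B.1 A Machine Driven by Signs

Let $v:\{\pm1\}^m\to\mathbb Q^m$, let $H\ge1$ be an integer, and put $\varepsilon_t=(H+t)^{2/3}$. Consider a sequence $\bar u_t\in\mathbb R^m$. Coordinate $i$ is *ambiguous* at time $t$ if $|\bar u_{t,i}|\le\varepsilon_t$. A pattern $\sigma$ is *consistent* if it agrees in sign with every unambiguous coordinate. The sequence is an *$H$-trajectory* if each increment $\bar u_{t+1}-\bar u_t$ satisfies:

- **(T1)** It equals $v(\operatorname{sign}\bar u_t)$ when no coordinate is ambiguous.
- **(T2)** It is within $1/8$ of $\operatorname{conv}\{v(\sigma):\sigma\text{ consistent}\}$.

**Proposition B.1.** *For every counter machine $\mathcal M$ there are $m$, $v$ and $H_0$ as follows. For $H\ge H_0$ and $N\in\mathbb N$ there is a rational vector $\bar u_0$, of norm $O((N+H)^{33})$ and computable in polynomial time, such that every $H$-trajectory from $\bar u_0$ satisfies:*

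- *If $\mathcal M$ does not halt on $N$, then $\bar u_{t,1}<-\varepsilon_t$ for all $t$.*
- *If $\mathcal M$ halts after $T$ steps, then $\bar u_{t,1}>\varepsilon_t$ for all $t\ge(N+H+T)^{36}$.*

Constants in the proof depend only on $\mathcal M$. Put $B=N+H$.

**Step 1: a machine that rescales itself.** We allow *halving transitions*, which divide all counters by two and are used only when all are even. Build $\mathcal M'$ by adding a flag (counter 1, initially 0), a timer (initially $B$), and a scratch counter. At the start of epoch $i=0,1,\dots$, the timer holds $2^iB$. The epoch proceeds as follows.

1. Move the timer into the scratch counter. For each unit, simulate one step of $\mathcal M$ unless it has halted.
2. Move the scratch counter back, writing two units for each one.
3. If $\mathcal M$ has halted and the flag is 0, raise the flag to 1.
4. Repeat 30 times: double every counter, then apply a halving transition. A nonzero flag is doubled by one increment. Other counters are doubled through the scratch counter.

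Epoch $i$ takes $\Theta(2^iB)$ steps. At step $k$, write $D=B+k$. The sum of the counters is at least $B$ and is $O(D)$. Also
$$U_k^*:=B^{30}\,2^{\#\{\text{halvings before step }k\}}=\Theta(D^{30}).$$
If $\mathcal M$ halts after $T$ steps, the flag becomes nonzero by step $O(B+T)$ and stays nonzero. Otherwise it stays zero.

**Step 2: one transition as a piecewise-linear map.** Number the transitions of $\mathcal M'$ as $\iota=1,\dots,I$, one for each pair of a state $q_\iota$ and a set $Z_\iota$ of zero counters. Number the states within $[I]$. Let $q'_\iota$ be the target state and $d_{\iota,a}$ the change to counter $a$.

The *data* are a real vector $w=(U,A,J,(W_a)_a)$, with coordinate vectors $e_U,e_A,e_J,e_a$. They *encode* the configuration $(q,(n_a)_a)$ if
$$U>0,\qquad |A/U-q|\le\tfrac18,\qquad |W_a/U-n_a|\le\tfrac18,\qquad |J|\le(I+1)U.$$

An *instruction* is a pair $(e,G)$, where $e$ is a vector and $G$ is a nonempty finite set of linear forms with $g(e)\le3/4$. It maps $w$ to $w+\lambda(w)e$, where its *duration* is
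$$\lambda(w)=\max\Big\{0,\ \min_{g\in G}\frac{g(w)}{1-g(e)}\Big\}.$$
This map is Lipschitz and fixes $0$. Put $\Lambda=100(I+1)$, and let $\Phi$ be the composition of the following instructions.

1. The two instructions $(\mp(\Lambda-1)e_J,\{\pm J\})$. Together they divide $J$ by $\Lambda$.
2. For each $\iota$, the instruction with $e=\iota e_J$ and forms
$$U,\qquad \tfrac32U\pm4(A-q_\iota U),\qquad 2U-4W_a\ \ (a\in Z_\iota),\qquad 4W_a-2U\ \ (a\notin Z_\iota).$$
3. Two instructions that divide $A$ by $\Lambda$, as in part 1.
4. For each $\iota$, the instruction with forms $U$ and $\frac32U\pm4(J-\iota U)$. For an ordinary transition, $e=q'_\iota e_A+\sum_ad_{\iota,a}e_a$. For a halving transition, $e=q'_\iota e_A+\frac12(e_U+\iota e_J)$.
5. The instruction $(0,\{X\})$, where $X=U+\sum_aW_a$. It leaves the data unchanged and will enlarge the clock.

Suppose $w$ encodes a configuration of the run whose next transition is $\iota$. In parts 2 and 4, all forms of the instruction for $\iota$ are at least $U$. Its duration is therefore $U$, except that the halving instruction has duration $2U$. Every other instruction in these parts has a negative form and so has duration zero. Here we use that halving preserves $J-\iota U$.

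Hence $\Phi(w)$ encodes the next configuration, with
$$|A/U-q'_\iota|\le\tfrac1{100},\qquad |J|\le(I+\tfrac1{100})U.\tag{1}$$
The errors $|W_a/U-n_a|$ do not increase. The unit $U$ doubles at a halving and is otherwise unchanged.

The *flag form* $f=W_1-U/2$ satisfies $|f|\ge3U/8$ before and after every instruction. It changes sign only in the instruction that raises the flag, and there $f(e)=1$.

**Step 3: the table $v$.** Number the instructions $(e_j,G_j)$ as $j=1,\dots,P$. Add two clock variables and write $z=(c,c',w)$. Put
$$\mu_j=\frac{j}{P+1},\qquad \tau_j=c-\mu_j(c+c').$$
*Group $j$* consists of the forms $\tau_j$ and $\tau_j-g(w)$ for $g\in G_j$. Let $h=(h_1,\dots,h_m)$ list $f$ first, then $c$ and $c'$, then all the groups.

A pattern $\sigma$ assigns a sign to each listed form. Instruction $j$ is *active* in $\sigma$ if $c,c',\tau_j$ have sign $+$ and every $\tau_j-g$ has sign $-$. Define a velocity $\psi(\sigma)$ for $z$ as follows:

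- The clock has velocity $(\sigma_{c'},-\sigma_c)$.
- Each active instruction $j$ contributes $e_j$ to the velocity of $w$.
- If instruction $P$ is active, $(\mu_P,1-\mu_P)$ is added to the clock velocity. This addition does not affect $\tau_P$.

Set $v(\sigma)=h(\psi(\sigma))$.

The clock travels clockwise around a diamond of *radius* $|c|+|c'|$. A *lap* starts each time $c+c'$ becomes nonnegative in the quadrant $c<0<c'$. Lap 0 starts at $z_0$, with clock $(-B^{33}/2,B^{33}/2)$ and data that encode the initial configuration exactly, with $U=B^{30}$ and $J=0$. Put $\bar u_0=h(z_0)$.

Given a trajectory, define
$$z_{t+1}=z_t+\psi(\operatorname{sign}\bar u_t),\qquad \xi_t=\bar u_t-h(z_t).$$
By (T1) and (T2), $\xi$ changes only when some coordinate is ambiguous, and then by $O(1)$.

**Step 4: one lap.**

**Lemma B.2.** *There is a constant $C$ as follows. Suppose a lap starts at time $t_0$ with radius $\rho$ and data $w$ that encode a configuration of the run. Suppose*
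$$1\le\varepsilon\le E,\qquad \|\xi_{t_0}\|\le E,\qquad U\ge CE,\qquad \rho\ge C\|w\|,$$
*and $\varepsilon_t\le\varepsilon$ for $t\le t_0+5\rho$. Then the lap takes at most $5\rho$ steps. It ends with data $\Phi(w)+O(E)$, radius $\rho+X(\Phi(w))+O(E)$, and $\|\xi\|\le E+O(\varepsilon)$. Unless the lap raises the flag, coordinate 1 is unambiguous throughout and has the sign of $f(w)$.*

*Proof.* Follow the lap until it ends, or $5\rho$ steps pass, or the number of times with an ambiguous coordinate first exceeds $34m\varepsilon$. We show that the lap ends first.

In this period $\|\xi_t\|+\varepsilon_t\le E'$ for some $E'=O(E)$. Call a form *far* if its absolute value at $z_t$ exceeds $E'$. The coordinate of a far form is unambiguous and has the sign of that form.

Let *zone $j$* be the region where $cc'>0$ and $|\tau_j|\le\rho/(3P+3)$. Suppose for now that the data stay $O(\|w\|)$ and the radius stays $\rho+O(\|w\|)$. We verify this zone by zone below, with constants independent of $C$. For large $C$, the zones are disjoint, and $c,c'$ are far inside them. When $cc'\le0$, each $|\tau_j|$ is at least the radius divided by $P+1$. So outside zone $j$, all forms of group $j$ are far and share one sign, and instruction $j$ is inactive.

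*Corners.* While $c$ is not far, it moves with velocity $\operatorname{sign}c'$ under every consistent pattern. It crosses in $O(E)$ steps, changing the radius by $O(E)$. The same holds for $c'$, with velocity $-\operatorname{sign}c$.

*Zone $j$ with $c,c'<0$.* No instruction is active. All forms of group $j$ decrease at rate 1.

*Zone $j$ with $c,c'>0$.* Only instruction $j$ can be active. Under every consistent pattern, $\tau=\tau_j$ increases at rate 1, and each $\tau-g$ increases at rate $1$ or $1-g(e_j)\ge1/4$. The data equal $\hat w+ae_j$, where $\hat w$ is their value on entry and $a$ counts active steps.

Let $\tau^*$ be the first value of $\tau$ above $E'$ at which some $g\in G_j$ has $\tau-g\ge-E'$. The rate bound gives $\tau^*=O(\|\hat w\|+E)$. Steps with $\tau<-E'$ or $\tau>\tau^*+8E'$ are inactive. Steps with $E'<\tau<\tau^*$ are active. This verifies the bounds assumed above, and gives $a=\tau^*+O(E)$ from $\tau=\tau^*-1$ onward. At both $\tau^*-1$ and $\tau^*$ we therefore have
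$$\tau-g=(1-g(e_j))\,\tau^*-g(\hat w)+O(E).$$

The form that defines $\tau^*$, together with $\tau^*>0$, gives $\tau^*\ge\lambda_j(\hat w)-O(E)$. Conversely, either $\tau^*\le E'+1$, or every $\tau-g$ is below $-E'$ one step earlier. In both cases $\tau^*\le\lambda_j(\hat w)+O(E)$. So the zone executes instruction $j$ with error $O(E)$.

The clock meets these zones in order, and the instructions are Lipschitz. This gives the stated data and radius. The lap takes $4\rho+O(\|w\|)<5\rho$ steps.

*The flag.* The data stay within $O(E)$ of the polygonal path traced by the exact instructions. So $f$ is far, except possibly in the instruction that raises the flag. At both ends of that instruction, $|f|\ge3U/8-O(E)$. For large $C$, the form $f$ can therefore fail to be far only while $E'<\tau<\tau^*$. In that interval it increases at rate 1 under every consistent pattern.

*Ambiguous times.* Each form is far outside at most two of the time intervals just described. In each interval it moves in one direction, at rate at least $1/4$, under every consistent pattern. By (T2), its coordinate of $\bar u$ moves at rate at least $1/8$. That coordinate is thus ambiguous for at most $16\varepsilon+1\le17\varepsilon$ steps per interval. The total is at most $34m\varepsilon$, which also gives the bound on $\xi$. ∎

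**Step 5: all laps.** Let $\delta_k=\sum_{i<k}(B+i)^{-2}\le2/B$. Data that encode step $k$ satisfy $BU/2\le X=O(DU)$ and $\|w\|=O(X)$. Fix a constant $C_1$ with $C_1X\ge C\|w\|$ for all such data. We claim that at the start of lap $k$, the data encode step $k$ of $\mathcal M'$ and
$$|W_a/U-n_a|\le\delta_k,\qquad |U/U_k^*-1|\le\delta_k,$$
$$C_1X\le\rho\le D^{33},\qquad t\le D^{35},\qquad \|\xi\|\le D^{26}.$$

This holds for $k=0$ when $H_0$ is large. Given the claim for $k$, Lemma B.2 applies with $\varepsilon=D^{24}$ and $E=D^{26}$, because $U=\Theta(D^{30})$.

The error $O(E)$ changes each of $W_a/U$, $A/U$, $J/U$ and $U/U^*$ by $O(DE/U)=O(D^{-3})$, which is at most $D^{-2}$. Together with Step 2 and (1), this preserves the encoding and the first line.

The quantity $X$ changes by $O(U)$, while $\rho$ grows by at least $BU/4$. So $\rho\ge C_1X$ persists. Finally, $\rho$, $t$ and the bound on $\|\xi\|$ grow by $O(D^{31})$, $O(D^{33})$ and $O(D^{24})$. For large $H_0$ these are at most $D^{32}$, $D^{34}$ and $D^{25}$, which preserves the remaining bounds.

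If $\mathcal M$ halts, the lap that raises the flag ends by time $O((B+T)^{35})\le(B+T)^{36}$. The last sentence of Lemma B.2 now proves Proposition B.1. ∎

### B.2 Reading and Writing through an Arbitrary Rule

**Lemma B.3.** *Let $F$ be nontrivial and let $\beta>0$. After renumbering the experts, there are a token $y^*$, rational $p^-,p^+,p\in\Delta^\circ$, rational $r,r'\in(\Delta^\circ)^{n-1}$, and a rational vector $\nu$ with zero sum, such that:*

- *(Read) The numbers $\varphi^\pm=F_{y^*}(p^\pm,r)$ satisfy $\varphi^-<\varphi^+$. For every $\tilde p$ on the segment $[p^-,p^+]$,*
$$\frac{F_{y^*}(\tilde p,r)-\varphi^-}{\varphi^+-\varphi^-}\in[-\beta,1+\beta].$$
- *(Write) The number $\gamma=2\sum_yF_y(p,r')\,\nu_y/p_y$ is positive.*

*Proof.* Since $F$ is not constant, changing one argument at a time gives two profiles that differ in a single argument and have different images. Call that argument the first. By continuity, take both profiles rational. Some $F_{y^*}$ is nonconstant on the segment joining them. Choose rational points $p^-,p^+$ of this segment at which it is close enough to its minimum and maximum.

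Since $F$ does not copy its first argument, $F(p,r')\ne p$ at some rational profile. The ratios $F_y(p,r')/p_y$ are then not all equal. Let $\nu$ be $+1$ at a token with the largest ratio, $-1$ at a token with the smallest, and zero elsewhere. ∎

The same proof works within $\mathcal U^n$ for any open convex $\mathcal U$ on which $F$ is nontrivial.

The constructions below use Lipschitz continuity only near $(p^\pm,r)$ and $(p,r')$. They therefore apply to greedy decoding of summed logits as well. Choose these three profiles to have unique maximizers, with $\varphi^-=0$ and $\varphi^+=1$.

### B.3 Statement and Proof of Theorem 4.1

**Theorem B.4.** *Let $F$ be nontrivial, let $\mathcal M$ be a counter machine, and let $\delta>0$. There are experts and polynomial-time prompts $x_N$ that recognize the halting set of $\mathcal M$ with probability at least $1-\delta$. Expert 1 is a uniform mixture of finitely many automata, and the others are automata.*

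*On the same event, the conditional probability of $y^*$ at marked positions is within $(\varphi^+-\varphi^-)/100$ of*

- *$\varphi^-$ at all times, if $\mathcal M$ does not halt on $N$;*
- *$\varphi^+$ after $O((N+T+1)^{36})$ tokens, if it halts in $T$ steps.*

*Proof.* Take $m,v$ from Proposition B.1. For a table $a$ on $\{\pm1\}^m$, define its multilinear extension
$$\tilde a(\theta)=\sum_\sigma a(\sigma)\prod_{i:\sigma_i=+}\theta_i\prod_{i:\sigma_i=-}(1-\theta_i).$$
Choose $\beta$ so that clipping $\theta\in[-\beta,1+\beta]^m$ to $[0,1]^m$ changes $\tilde v(\theta)$ by at most $1/32$. Apply Lemma B.3. We next choose a large integer $M$, and finally a large $H$.

**Construction.** All experts share a finite control determined by the text. Expert 1 also has uniform hidden bits $\chi_1,\dots,\chi_m\in\{\pm1\}$, which never change. Given the control, each token's law depends on at most one bit. The posterior on the bits is therefore a product. Let $u$ be its vector of log-odds.

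The response consists of blocks of $m+mM$ tokens.

- The first $m$ tokens $o_1,\dots,o_m$ are *reads*. At read $i$, expert 1 emits from $p^{\chi_i}$ and the others use $r$. This adds $\ell(o_i)=\log(p^+_{o_i}/p^-_{o_i})$ to $u_i$. Read 1 is the marked position.
- Then come $M$ *writes* for each $i$. Expert 1 emits from $p+\chi_i\alpha_i\nu/M$ and the others use $r'$.

The control stores the reads of the current block and sets
$$\hat\theta_j=\frac{\mathbf 1[o_j=y^*]-\varphi^-}{\varphi^+-\varphi^-},\qquad \alpha_i=\frac{\tilde v_i(\hat\theta)+\tilde a_i(\hat\theta)-\ell(o_i)}{\gamma}.$$
Here $a:\{\pm1\}^m\to[-1,1]^m$ is a correction table chosen below. The amplitudes $\alpha_i$ are bounded independently of $M$. So the emission laws lie in $\Delta^\circ$ for large $M$, and $u$ changes by $O(1)$ within a block.

**Drift at an arbitrary posterior.** Let $b(u)$ be the expected change over a block that starts at $u$. The reads are independent, because the law of $o_j$ depends only on the starting value of $u_j$. Their estimates have means
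$$\theta_j\in[-\beta,1+\beta],\qquad \theta_j=\mathbf 1[u_j\ge0]+O(e^{-|u_j|}).$$

A write token $y$ adds $L_M(\alpha_i)_y/M$ to $u_i$, where
$$L_M(\alpha)_y=M\log\frac{p_y+\alpha\nu_y/M}{p_y-\alpha\nu_y/M}=\frac{2\alpha\nu_y}{p_y}+O(M^{-2}).$$
For bounded $\alpha$, the derivative of the error term is also $O(M^{-2})$. Whatever the posterior, a write token has law $F(p,r')+O(1/M)$. So, given the reads, the writes add $\gamma\alpha_i+O(1/M)$ in expectation. The read evidence cancels, and multilinearity gives
$$b(u)=\tilde v(\theta)+\tilde a(\theta)+O(1/M).\tag{2}$$

**Exact calibration.** If bit $i$ were known to be $\pm1$, the writes would add in expectation
$$\big\langle F(p\pm\alpha\nu/M,r'),\,L_M(\alpha)\big\rangle=:\gamma\alpha+R_\pm(\alpha).$$
On bounded intervals, $F(p\pm\alpha\nu/M,r')-F(p,r')$ has size and Lipschitz constant $O(1/M)$. Hence so does $R_\pm$.

Let $\mathbb E_\sigma$ denote expectation over independent reads $o_j\sim F(p^{\sigma_j},r)$. Consider the equations
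$$a_i(\sigma)=-\mathbb E_\sigma R_{\sigma_i}(\alpha_i).$$
Each $\alpha_i$ is $O(1)$-Lipschitz in $a$. So for large $M$, the right side is a contraction on the set of correction tables. Its fixed point is computable and has norm $O(1/M)$. Use this table, and fix $M$ so large that (2) gives $\|b(u)-\tilde v(\theta)\|\le1/32$.

If the bits were known to equal $\sigma$, the drift of $u_i$ would be $v_i(\sigma)+a_i(\sigma)+\mathbb E_\sigma R_{\sigma_i}(\alpha_i)=v_i(\sigma)$. With $\sigma=\operatorname{sign}u$, each token law in the block is within $O(e^{-\min_i|u_i|})$ of that idealization. Therefore
$$b(u)=v(\operatorname{sign}u)+O(e^{-\min_i|u_i|}).\tag{3}$$

**The prompt.** Before the blocks begin, the control runs a loading mode for $i=1,\dots,m$ in turn. Expert 1 emits a token from $p$. If that token is $y^*$, the control moves to the next $i$. Otherwise expert 1 emits one token from $p^{\chi_i}$, and the procedure repeats. The other experts use $r'$.

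The function $\ell$ takes both signs, and its values are logarithms of rationals. So a polynomial-time prompt of length $O(1+\|\bar u_0\|)$ completes the loading with $u_0=\bar u_0+O(1)$.

**The posterior follows a trajectory.** Let $u_t$ be the log-odds after $t$ blocks. Define
$$\bar u_{t+1}-\bar u_t=\begin{cases}v(\operatorname{sign}u_t)&\text{if }\min_i|u_{t,i}|>\varepsilon_t/2,\\ b(u_t)&\text{otherwise.}\end{cases}$$
By (3), $u_t-\bar u_t$ is a martingale with bounded increments, plus a term of size $O(1+\sum_se^{-\varepsilon_s/2})=O(1)$. By Azuma–Hoeffding, for large $H$,
$$\Pr\big[\exists t:\|u_t-\bar u_t\|>\varepsilon_t/2\big]\le\sum_{t\ge1}2m\,e^{-\Omega((H+t)^{1/3})}\le\delta.$$

Outside this event, each unambiguous coordinate of $\bar u_t$ has $|u_{t,i}|>\varepsilon_t/2$, with the same sign. This gives (T1), and gives (T2) in the first case of the definition.

In the second case, clip $\theta$ and round its unambiguous coordinates to $0$ or $1$. For large $H$, rounding changes $\tilde v$ by at most $1/32$. The result is a convex combination of values $v(\sigma)$ with $\sigma$ consistent, and it lies within $3/32$ of $b(u_t)$. So (T2) holds.

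Proposition B.1 now applies. Either $u_{t,1}<-\varepsilon_t/2$ for all $t$, or $u_{t,1}>\varepsilon_t/2$ for all $t\ge(N+H+T)^{36}$, according to whether $\mathcal M$ runs forever or halts. The probability of $y^*$ at the marked position is correspondingly $\varphi^\mp+O(e^{-\varepsilon_t/2})$. By Azuma–Hoeffding and Borel–Cantelli, the empirical frequency almost surely has the same limit. ∎

*Proof of Theorem 4.1.* For nontrivial $F$, apply Theorem B.4 to a machine that halts on the Cantor pair $\langle i,N\rangle$ exactly when machine $i$ halts on $N$. For fixed $i$, this pair is polynomial in $N$. So one system recognizes every recursively enumerable set.

A constant rule ignores the prompt, so it recognizes only $\varnothing$ or $\mathbb N$. Suppose the rule copies one expert. The probability that the frequency converges to $\varphi^+$ is $\sum_h\Pr[h\mid x_N]\,a_h$, where $h$ ranges over hidden states and $a_h$ does not depend on $N$. The posterior is computable, and the finitely many $a_h$ can be hard-coded to accuracy $0.01$. This decides $\mathcal L$. ∎

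### B.4 Proof of Theorem 4.2

Take $m,v$ from Proposition B.1 for the universal machine just used, and set $K_0=2^m$. Assign each topic a pattern $\sigma(k)$ so that every pattern occurs. Put $\Psi(u)=(\langle\sigma(k),u\rangle)_k$. By linear independence, there are functions $\hat v,\hat f$ on $\mathcal Y$ with
$$\mathbb E_{p_k}\hat v=v(\sigma(k)),\qquad \mathbb E_{p_k}\hat f=\sigma(k)_1\qquad\text{for every }k.$$

In case 1, the router can produce any law in $\Delta^\circ$ by adding logits to $q_1$. In case 2, it can produce any mixture of the $q_j$. In both cases the available laws form a convex set whose mean evidences cover a neighborhood of $0$. In particular, two available laws satisfy $q^+(y^*)>q^-(y^*)$ for some $y^*$.

Choose $\kappa>0$ with $\kappa\|\hat f\|\le1/2$, and a large integer $M$. The router repeats the following block.

1. Draw $o$ from $\pi$, with no added logit.
2. At the marked position, draw $o'$ from $(\frac12+\kappa\hat f(o))q^++(\frac12-\kappa\hat f(o))q^-$.
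3. Draw $M$ tokens from an available law with mean evidence $(\Psi\hat v(o)-\ell(o)-\ell(o'))/M$.

Let $\omega_t$ be the log-posterior over topics after $t$ blocks, modulo constants. Measure such vectors by their largest entry minus their smallest. The increments of $\omega_t$ are bounded. Their conditional mean is exactly $\Psi b_t$, where $b_t$ is the posterior mean of $v(\sigma(k))$.

The vectors $\ell(y)$ positively span the space. Rounding a nonnegative representation of $\Psi\bar u_0$ gives a polynomial-time prompt with $\omega_0=\Psi\bar u_0+O(1)$.

Define $\bar u_{t+1}-\bar u_t$ as the posterior mean of $v(\sigma(k))$, conditioned on $\sigma(k)$ being consistent with $\bar u_t$. This is an $H$-trajectory by construction.

For large $H$, with probability at least $0.99$, the martingale part of $\omega_t$ is at most $\varepsilon_t/2$ for all $t$. On this event we show by induction that $\|\omega_t-\Psi\bar u_t\|\le\varepsilon_t$. Suppose the bound holds at time $t$. In $\Psi\bar u_t$, an inconsistent topic lies at least $2\varepsilon_t$ below a topic with pattern $\operatorname{sign}\bar u_t$. Its posterior weight is therefore at most $e^{-\varepsilon_t}$. So conditioning changes $b_t$ by $O(e^{-\varepsilon_t})$. These errors sum to $O(1)$, which completes the induction for large $H$.

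By Proposition B.1, the posterior mean of $\sigma(k)_1$ tends to $+1$ if the machine halts and to $-1$ otherwise. As before, the frequency of $y^*$ then converges to
$$\varphi^\pm=\tfrac12\big(q^+(y^*)+q^-(y^*)\big)\pm\kappa\big(q^+(y^*)-q^-(y^*)\big).\qquad∎$$

### B.5 Proof of Theorem 4.3

Apply Lemma B.3 with $\beta=1$. All experts share a control that holds the program state. Expert 1 also holds a uniform hidden address $J\in[s]$, which never changes, and the current bit of cell $J$. During the prompt it emits from $p$ and stores whether token $J$ equals $y^*$. It updates the stored bit whenever the control rewrites cell $J$.

To access cell $j$, let $\omega$ be the posterior log-odds of $J=j$. We use three routines. None changes the relative weights of the other addresses.

- **Test.** For $M=\Theta(L)$ tokens, address $j$ emits from $p^+$ and other addresses from $p^-$. The other experts use $r$. The result is *yes* if the frequency of $y^*$ exceeds $(\varphi^++\varphi^-)/2$.
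- **Read.** This is the same, except that address $j$ emits from $p^+$ or $p^-$ according to its bit.
- **Push.** Address $j$ emits from $p+\eta\nu$ and other addresses from $p-\eta\nu$. The other experts use $r'$.

A test or read changes $\omega$ by at most some $A=\Theta(M)$, and we may take $A\ge\log s$. By Azuma–Hoeffding, each of the following fails with probability $e^{-\Omega(M)}$. A test started at $\omega\ge2A$ says yes. A test started at $\omega\le-2A$ says no. A read started at $\omega\ge2A$ returns the correct bit.

A push token increases $\omega$ by $\gamma\eta+O(\eta^2)$ in expectation, whatever the posterior. Fix a small rational $\eta>0$. A push of suitable length $\Theta(M)$ then increases $\omega$ by at least $3A$, except with probability $e^{-\Omega(M)}$. It always changes $\omega$ by $O(A)$.

An access repeats a push and a test until the test says yes. It then pushes twice and reads. Suppose no routine fails. After the yes we have $\omega\ge-3A$. The read therefore starts at $\omega\ge3A$ and is correct.

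Each push-and-test round gains at least $2A$. An access that starts at $\omega_0$ ends between $\omega_0$ and $\max(\omega_0,0)+O(A)$. So each access increases the gap between the largest and smallest log-weights by at most $\log s+O(A)=O(A)$. Access $t$ thus starts at $\omega\ge-O(tA)$ and takes $O(t)$ rounds.

In total there are $O(T^2)$ routines of $O(L)$ tokens each. A union bound gives failure probability at most $\delta$ when $M$ is a large enough multiple of $L$. The control has $O(s+QL^2)$ states, and expert 1 has $2s$ times as many. The control's state at the end of the prompt does not depend on the input bits, so the control is the required decoder. ∎

### B.6 Proof of Theorem 4.4

**Part 1.** Each turn can be generated by drawing a hidden state from the chosen expert's posterior and running the HMM from that state. The prompt affects only these $R$ states and the judge's selection. Call this tuple $h$. It takes at most $RS^R$ values.

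Let $a_h(x)$ be the probability that the decoder outputs $x$ when the entries of $h$ are forced. In the probability of any transcript, bound each prompt-dependent factor by 1. This gives $\Pr[\text{output }x\mid\text{prompt }x]\le\sum_ha_h(x)$. Since $\sum_xa_h(x)\le1$, averaging over prompts gives $RS^R2^{-s}$.

**Part 2.** After the prompt, every posterior entry is zero or lies in $[\lambda^{2T},1]$. Group the prompts by the zero entries and by the logarithms of the others, rounded down to multiples of $\eta=c/T$. There are at most $(O(T^2))^{nS}$ groups.

Within a group, posteriors agree entrywise up to a factor $e^{\eta}$. HMM updates are nonnegative linear maps followed by normalization. So after any common continuation, next-token probabilities agree up to a factor $e^{2\eta}$.

All next-token probabilities are at least $\lambda$, and $F$ is Lipschitz on this compact set. For small $c$, two prompts in one group therefore give $T$-token responses within total variation $1/10$. The success probability is at most $(O(T^2))^{nS}2^{-s}+1/10$. If it is at least $1/2$, then $s=O(nS\log T)$. ∎
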